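\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\pr}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\hS}{\hat{\mathcal S}}
\newcommand{\FCP}{\operatorname{FCP}}
\newcommand{\FCR}{\operatorname{FCR}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}

\title{Posterior Twins: Finite-Sample FCR Control and Oracle Calibration after Arbitrary Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TwinPoSI (Wang, Li and Li, 2026) widens confidence intervals for selected regression coefficients by an amount calibrated on data simulated from a fitted model. Its false coverage rate (FCR) guarantee has a Monte Carlo error and an approximation error, and assumes that the simulated data do not understate noncoverage. We show that this assumption can fail badly: changing only the signal size in the authors' orthogonal example drives the FCR to one. We then remove the assumption and both errors. Our \emph{posterior twins} keep the observed data and simulate the coefficients. For every design, selection procedure and compact parameter set, there is a prior whose twins give FCR at most $q$ at every parameter, in finite samples. The same prior is efficient. For $s$-sparse coefficients and a class of designs that allows $p>n$, the widening matches that of an oracle who knows the coefficients, once at least $s^{3/4}p^{\eta}$ features are selected. Here $\eta>0$ is arbitrary, and $s$ becomes $s+\sqrt n$ if the noise level is unknown. No condition is placed on signal strength or on the stability of the selection. A lower bound shows that the exponent $3/4$ cannot be reduced below $2/3$. The prior comes from a minimax argument, and we do not give a fast algorithm for it.
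\end{abstract}

\section{Introduction}

Intervals for features chosen from the data can miss their targets much more often than their nominal level suggests. We study this problem in the model
\[
y=X\beta^*+\sigma Z,\qquad Z\sim\mathcal N(0,I_n),
\]
where $X\in\R^{n\times p}$ is fixed and $p$ may exceed $n$. A procedure selects $\hS\subseteq\{1,\dots,p\}$ and reports intervals for the full-model, or population-based, coefficients $\beta_j^*$, $j\in\hS$. The false coverage proportion (FCP) is the fraction of these intervals that miss, and the FCR is its expectation \citep{BY}.

Existing guarantees are obtained in several ways. Simultaneous and level-adjusted intervals pay for features that might have been selected \citep{Berk,BY,Xu}, and local versions reduce that cost when few features are competitive \citep{ZF,SB}. Conditional intervals require a description of the selection event \citep{WFB,Lee}. Data fission handles any rule by withholding information from it \citep{Leiner}. Bayesian and empirical Bayes methods borrow strength across coefficients through a model for their distribution \citep{Yekutieli,Woody,AKP}.

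TwinPoSI \citep{Twin} widens a set of initial intervals by a common amount. That amount is tuned on $B$ \emph{statistical twins}, which are responses simulated from the fitted model. The main guarantee, Theorem~2 of that paper, is
\begin{equation}\label{eq:source}
\FCR\le q+\tau+\pr(\delta_n>\tau)+\sqrt{\pi/(8B)}\qquad\text{for all }\tau>0.
\end{equation}
Here $\delta_n$ is the largest amount by which the twins understate the true noncoverage, and it is assumed to vanish in probability. The authors give sufficient conditions for this under the LASSO, and they prove oracle interval length for one sequence of strong signals in an orthogonal design. Exchangeability arguments such as conformal risk control \citep{CRC} deal with calibration error among the twins. They do not bound $\delta_n$, which compares the twins with the real experiment.

In this paper we keep the selected set, the initial intervals and the additive widening, and we change the twins. Theorem~\ref{thm:valid} replaces \eqref{eq:source} by $\FCR\le q$, without any assumption on $\delta_n$. Theorem~\ref{thm:oracle} shows that the same procedure finds the oracle widening, uniformly over sparse coefficients and over all measurable selection rules that select enough features. Theorem~\ref{thm:lower} shows that a polynomial number of selections is necessary.

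The validity argument adapts an idea of \citet{MN}, who used a fixed-point theorem to find priors whose credible sets have frequentist coverage. Validity alone could also be achieved by uselessly wide intervals, so the main contribution is efficiency. It rests on Proposition~\ref{prop:agree}: under \emph{every} sparse prior, two posterior draws nearly agree on how many of the reported intervals miss. The proof starts from the posterior covariance, whose squared Frobenius norm gives the derivative of the minimum mean squared error \citep{Guo,RP}. This quantity is often bounded after averaging over the noise level or adding side information \citep{Eldan,Barbier}. Its dependence on the ambient dimension at a fixed noise level is studied in \citet{Diff}. We need a fixed-level bound in terms of sparsity, and a way to pass from covariances to coverage on a set chosen from the data.

Section~\ref{sec:example} gives the example in which plug-in twins fail. Section~\ref{sec:method} defines posterior twins, Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:discussion} discusses their limits. All proofs are in the appendices.

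\section{An Example Where Plug-in Twins Fail}\label{sec:example}

Take $n=2p$, $X^\top X=nI_p$, $s=\lfloor\sqrt p\rfloor$, and
\begin{equation}\label{eq:example}
\lambda=\frac{\sigma}{\sqrt n}\Phi^{-1}\Bigl(1-\frac{s}{2p(\log p)^{1/4}}\Bigr),
\qquad \beta_j^*=c\lambda\one\{j\le s\}.
\end{equation}
The LASSO estimate $\hat\beta$ soft-thresholds $X^\top y/n$ at $\lambda$. The efficiency theorem of \citet{Twin} concerns $c=4$, with $\sigma$ known and $R=\lceil(\log p)^2\rceil$ bootstrap samples.

We recall their procedure. The bootstrap samples and the $B$ twins are drawn independently from $\mathcal N(X\hat\beta,\sigma^2I_n)$, and the LASSO is refitted on each. The initial interval for feature $j$ is $\hat\beta_j$ plus the $q/2$ and $1-q/2$ quantiles of $\hat\beta_j-\hat\beta_j^{(r)}$, $r\le R$. Each twin attaches the same offsets to its own estimate. The widening is the least $t\ge0$ at which the average twin FCP, measured against $\hat\beta$, is at most $q$.

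\begin{proposition}\label{prop:fail}
Let $c=1$ in \eqref{eq:example}. For every fixed $q\in(0,1)$ and every sequence $B\ge1$, the FCR of TwinPoSI tends to one as $p\to\infty$.
\end{proposition}

The LASSO selects about half of the signals but shrinks them almost to zero. The twins therefore contain almost no signal near the selection threshold, and they do not reproduce the errors made on the real data. This is in the spirit of known failures of plug-in distribution estimates after selection \citep{LP}. It shows that the approximation terms in \eqref{eq:source} cannot be dropped without changing the twins.

\section{The Posterior-Twin Methodology}\label{sec:method}

\subsection{Overview}

A \emph{pipeline} is any measurable map from $y$, and possibly some independent auxiliary randomness, to a set $\hS$ and nonempty compact intervals $\hat I_j$, $j\in\hS$. It may include tuning, variance estimation and bootstrapping. For $\beta\in\R^p$, $t\ge0$ and $a\in[0,1)$, define
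\[
\FCP(\beta,t)=\frac{|\{j\in\hS:\operatorname{dist}(\beta_j,\hat I_j)>t\}|}{|\hS|\vee1},
\qquad
T_a(\beta)=\min\{t\ge0:\FCP(\beta,t)\le a\}.
\]
Put $T_a=\infty$ for $a<0$. Widening both ends of every interval by $t$ gives false coverage proportion $\FCP(\beta^*,t)$. Thus $T_a(\beta^*)$ is the \emph{oracle correction}: the least widening that achieves level $a$ on the observed data. When $\hS$ is nonempty, $T_a(\beta)$ is an order statistic of the distances $\operatorname{dist}(\beta_j,\hat I_j)$. In particular it is continuous in $\beta$.

\subsection{Posterior Twins}

Let $\Theta\subset\R^p\times(0,\infty)$ be a compact set containing $(\beta^*,\sigma)$. It may be arbitrarily large; none of our bounds depends on the magnitude of the coefficients.

\begin{definition}[Posterior twin]
Given a prior $\Pi$ on $\Theta$, a posterior twin is a draw $(\tilde\beta,\tilde\sigma)$ from the posterior distribution given $y$.
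\end{definition}

A posterior twin is a possible truth for the observed response. Coverage is checked on the intervals actually reported, so the pipeline is run only once.

\subsection{Procedure}

Fix $q\in(0,1)$ and an integer $B$ with $B+1\ge2/q$. Put $q_B=q-2/(B+1)$.
\begin{enumerate}
\item Run the pipeline to obtain $\hS$ and $\hat I_j=[\hat c_j,\hat C_j]$.
\item Draw independent posterior twins $\tilde\beta^{(1)},\dots,\tilde\beta^{(B)}$, and set $\hat T=\max_{b\le B}T_{q_B}(\tilde\beta^{(b)})$.
\item Report $[\hat c_j-\hat T,\hat C_j+\hat T]$ for $j\in\hS$.
\end{enumerate}
A maximum over twins is also mentioned by \citet{Twin} as a conservative variant of their rule.

It remains to choose $\Pi$. Fix an integer $N\ge1$ and tolerances $\epsilon,w>0$, and consider the events
\[
\mathcal A_{\rm short}=\{\hat T<T_{q_B}(\beta^*)\},\qquad
\mathcal A_{\rm long}=\{|\hS|\ge N,\ \hat T>T_{q_B-\epsilon}(\beta^*)+w\}.
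\]
Write $\pr_{\vartheta,\Pi}$ for probability when the true parameter is $\vartheta=(\beta^*,\sigma)$ and the twins use $\Pi$. Let
\[
h=p^{-1}\vee\sup_\Pi\int\pr_{\vartheta,\Pi}(\mathcal A_{\rm long})\,d\Pi(\vartheta).
\]

\begin{definition}[Balanced prior]
A prior $\Pi$ is balanced if, for every $\vartheta\in\Theta$,
\begin{equation}\label{eq:balanced}
r(\vartheta,\Pi):=(B+1)\pr_{\vartheta,\Pi}(\mathcal A_{\rm short})+h^{-1}\pr_{\vartheta,\Pi}(\mathcal A_{\rm long})\le2.
\end{equation}
\end{definition}

The procedure uses a balanced prior. This condition involves only the design, the pipeline, $\Theta$ and the chosen constants. The true parameter is fixed and is not assumed to be drawn from $\Pi$.

\section{Theoretical Properties of Posterior Twins}\label{sec:theory}

\subsection{Finite-Sample FCR Control}

\begin{theorem}\label{thm:valid}
For every design, pipeline, compact $\Theta$ and choice of $(q,B,N,\epsilon,w)$ as above, a balanced prior exists. With any balanced prior, at every $(\beta^*,\sigma)\in\Theta$,
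\[
\FCR\le q
\qquad\text{and}\qquad
\pr\{\FCP(\beta^*,\hat T)>q_B\}\le\frac2{B+1}.
\]
\end{theorem}

All three excess terms of \eqref{eq:source} are gone, and the realized FCP is controlled as well as its mean. The theorem holds however few features are selected. The proof is in Appendix~\ref{app:valid}.

\subsection{Asymptotic Efficiency of Confidence Intervals}

Efficiency needs a design that carries information about individual coefficients. Write $D=X/\sqrt n$, and let $\|\cdot\|$ be the Euclidean norm.

\begin{assumption}[Sparsity and design]\label{ass}
Let $\eta\in(0,1)$ and $\kappa\ge1$ be fixed, and let $1\le s\le p$.
\begin{enumerate}
\item[(a)] Every $(\beta,\sigma)\in\Theta$ has $\|\beta\|_0\le s$ and $\sigma_0\le\sigma\le\kappa\sigma_0$. If $\sigma=\sigma_0$ is known, put $s_*=s$. Otherwise put $s_*=s+\sqrt n$ and suppose $s_*p^\eta\le n$.
\item[(b)] $N\ge s_*^{3/4}p^\eta$.
\item[(c)] Some $U\in\R^{n\times p}$ satisfies
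\begin{align}
\|Uv\|&\le\kappa\|v\| &&\text{if }\|v\|_0\le\lceil s_*p^\eta\rceil,\label{eq:U1}\\
\frac{\|(U^\top Dv-v)_J\|^2}{|J|}&\le\frac{\|Dv\|^2}{s\,p^{\eta}}
&&\text{if }\|v\|_0\le2s\text{ and }|J|\ge N.\label{eq:U2}
\end{align}
\end{enumerate}
\end{assumption}

The columns of $U$ play the role of debiasing directions \citep{vdG,JM}. They appear only in the proof, and their bias must be small only on average over large sets.

\begin{proposition}\label{prop:design}
Assumption~\ref{ass}(c) holds in the following cases.
\begin{enumerate}
\item[(i)] The smallest eigenvalue of $X^\top X/n$ is at least $\kappa^{-2}$.
\item[(ii)] The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, the eigenvalues of $\Sigma$ lie in $[2\kappa^{-2},\kappa^2]$, $s_*p^{2\eta}\le n$, and $N\ge s^2p^{2\eta}/n$. In this case it holds with probability at least $1-4/p$ for all large $p$.
\end{enumerate}
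\end{proposition}

Case (ii) allows $p>n$, a dense and unknown $\Sigma^{-1}$, and sparsity well above $\sqrt n$.

\begin{theorem}\label{thm:oracle}
Suppose Assumption~\ref{ass} holds, and take $\epsilon=(\log p)^{-1/5}$ and $w=\epsilon\sigma_0/\sqrt n$. There is $p_0=p_0(\eta,\kappa)$ such that, for $p\ge p_0$, every pipeline and every balanced prior satisfy
\[
\sup_{(\beta^*,\sigma)\in\Theta}\pr\Bigl\{|\hS|\ge N,\ \hat T\notin\bigl[T_{q_B}(\beta^*),\,T_{q_B-\epsilon}(\beta^*)+w\bigr]\Bigr\}
\le\frac2{B+1}+\frac{4(B+1)}{p^{\eta/7}}.
\]
\end{theorem}

If $B\to\infty$ and $B=o(p^{\eta/7})$, the bound vanishes and both levels tend to $q$. Up to $o(1)$ in the level and $o(\sigma/\sqrt n)$ in the widening, nothing is lost by not knowing $\beta^*$. The selection rule may be discontinuous, may select many false features, and may miss many true ones.

The oracle of \citet{Twin} is instead the least deterministic widening $t_a$ with FCR at most $a$. Fix $a<q$, and suppose that $\FCP(\beta^*,t_a)$ concentrates around its mean and that $\pr(|\hS|\ge N)\to1$. For $B$ as above, Theorem~\ref{thm:oracle} then also gives $\hat T\le t_a+w$ with probability tending to one.

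The key to the theorem is the following property of posteriors, proved in Appendix~\ref{app:agree}.

\begin{proposition}[Posterior agreement]\label{prop:agree}
In the setting of Theorem~\ref{thm:oracle}, let $\Pi$ be any prior on $\Theta$. Generate $y$ from $(\beta,\sigma)\sim\Pi$, and let $\beta'$ be a posterior twin. Let $g_j:\R\to[0,1]$ be $(1/w)$-Lipschitz functions that depend measurably on $y$ and the auxiliary randomness. Put $G(\beta)=|\hS|^{-1}\sum_{j\in\hS}g_j(\beta_j)$. For $p\ge p_0$,
\[
\pr\{|\hS|\ge N,\ |G(\beta)-G(\beta')|\ge\epsilon/2\}\le p^{-\eta/7}.
\]
\end{proposition}

We now return to Section~\ref{sec:example}. Least squares on the true support, with $\sigma$ known, gives intervals of length $\ell^{\rm oracle}=2z_{1-q/2}\sigma/\sqrt n$.

\begin{corollary}\label{cor}
In \eqref{eq:example}, let $c=1$ or $c=4$. Use LASSO selection and the one-point initial intervals $\{X_j^\top y/n\}$. Let $\Theta$ contain the truth and satisfy Assumption~\ref{ass}(a), with $\sigma$ known or unknown. Take $\eta=1/10$, $N=\lceil s_*^{3/4}p^\eta\rceil$, $B=\lceil\log n\rceil\vee\lceil2/q\rceil$, and $\epsilon,w$ as in Theorem~\ref{thm:oracle}. Then $\FCR\le q$ throughout $\Theta$, and the reported length satisfies $2\hat T/\ell^{\rm oracle}\to1$ in probability.
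\end{corollary}

Posterior twins thus retain oracle length where \citet{Twin} prove it. They also attain it, with valid coverage, where the FCR of TwinPoSI tends to one.

\subsection{Necessity of a Large Selected Set}

\begin{theorem}\label{thm:lower}
Fix $q\in(0,1)$. There are $t_0,c_0>0$ with the following property for all large $s$. Let $p\ge s$, let $X^\top X=nI_p$, and let $\sigma$ be known. Let the parameter set consist of the $s$-sparse vectors with $\|\beta\|_\infty\le\sigma/\sqrt n$. Then some pipeline always selects $\lfloor(s/\log s)^{2/3}\rfloor$ features, and every possibly randomized widening $\hat T$ with $\FCR\le q$ on this set satisfies
\[
\sup_{\beta^*}\pr\{\hat T\ge T_0(\beta^*)+t_0\sigma/\sqrt n\}\ge c_0.
\]
\end{theorem}

Since $T_0\ge T_a$ for all $a\ge0$, this excludes the conclusion of Theorem~\ref{thm:oracle} for any valid method. Taking $p=s^2$ and $\eta$ small shows that $3/4$ cannot be replaced by any exponent below $2/3$.

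\section{Discussion}\label{sec:discussion}

Calibration by twins can be made valid without assuming that a fitted model reproduces the selection bias. For large selected sets it can also be as sharp as calibration with the true coefficients.

The results have limits. They concern a new calibration rule, as Proposition~\ref{prop:fail} shows they must. We prove that a balanced prior exists but give no efficient way to find it or to sample its posterior, and we report no numerical study. The errors are Gaussian, $\Theta$ must be specified, and the threshold $N$ depends on the sparsity bound in $\Theta$. Validity is exact, but the efficiency tolerance decreases slowly with $p$. The best exponent lies between $2/3$ and $3/4$, and we have not determined it.

\appendix

\section{Proof of Proposition~\ref{prop:fail}}

Work in units of $\sigma/\sqrt n$ and write $\bar\Phi=1-\Phi$. Then $\lambda^2\sim\log p$, and $\hat\beta_j$ soft-thresholds $\beta^*_j+Z_j$, where the $Z_j$ are independent standard normals. Put $m_0=2p\bar\Phi(\lambda)=s(\log p)^{-1/4}$.

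The LASSO selects $s/2+o_\pr(s)$ signals and $o_\pr(s)$ nulls. A signal has $|\hat\beta_j|\le|Z_j|$. Except with probability $2\bar\Phi(\lambda/8)+2R\bar\Phi(7\lambda/8)=o(1)$, it has $|\hat\beta_j|\le\lambda/8$ and all its bootstrap estimates are zero. Its initial interval is then the point $2\hat\beta_j$, at distance at least $3\lambda/4$ from the truth. Hence $\FCP(\beta^*,1)\to1$ in probability. It suffices to show that the widening is at most $1$ with probability tending to one.

Consider one twin, with noise $\tilde Z_j$. We bound its expected number of misses at $t=1$ in three groups.
\begin{itemize}
\item If $\hat\beta_j$ and all its bootstrap estimates are zero, a miss requires $|\tilde Z_j|>\lambda+1$. These features contribute at most $2p\bar\Phi(\lambda+1)\le m_0e^{-\lambda}$.
\item Features with $\hat\beta_j=0$ and some nonzero bootstrap estimate contribute at most $pR\{2\bar\Phi(\lambda)\}^2\le R$ twin selections.
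\item If $\hat\beta_j\ne0$, twin selection requires $|Z_j|+|\tilde Z_j|>\lambda$ for a signal, and $|Z_j|+|\tilde Z_j|>2\lambda$ for a null. These contribute at most $2se^{-\lambda^2/4}+2pe^{-\lambda^2}=p^{1/4+o(1)}$.
\end{itemize}
The total is $o(m_0)$. The twin selects every null with $|Z_j|\le\lambda<|\tilde Z_j|$, and the number of these is binomial with mean $(1+o(1))m_0$. The expected twin FCP at $t=1$ therefore tends to zero. Markov's inequality, applied to the average over the $B$ twins, completes the proof.\qed

\section{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

We use the inequality of \citet{Fan}. Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff topological vector space. If $f:\mathcal K\times\mathcal K\to\R$ is quasi-concave in its first argument and lower semicontinuous in its second, then some $x^*$ satisfies $\sup_x f(x,x^*)\le\sup_x f(x,x)$.

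Take $\mathcal K$ to be the priors on $\Theta$ with the weak topology, which is compact and metrizable. Let $f(\Pi',\Pi)=\int r(\vartheta,\Pi)\,d\Pi'(\vartheta)$. This is bounded, and affine in $\Pi'$.

For each $y$ the likelihood is positive and continuous on $\Theta$. The joint law of the $B$ twins is therefore weakly continuous in $\Pi$. Fix $\vartheta$, $y$ and the auxiliary randomness. By continuity of $T_{q_B}$, both $\mathcal A_{\rm short}$ and $\mathcal A_{\rm long}$ are open sets of twin values. The portmanteau theorem and Fatou's lemma show that $f$ is lower semicontinuous in $\Pi$.

If $\vartheta\sim\Pi$, then $\beta^*$ and the twins are independent and identically distributed given $y$ and the auxiliary randomness. So $T_{q_B}(\beta^*)$ strictly exceeds all $B$ twin values with probability at most $1/(B+1)$. With the definition of $h$, this gives $f(\Pi,\Pi)\le2$. Fan's inequality, with $\Pi'$ ranging over point masses, yields a balanced prior.

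Finally, $\mathcal A_{\rm short}=\{\FCP(\beta^*,\hat T)>q_B\}$. By \eqref{eq:balanced} this event has probability at most $2/(B+1)$. Hence $\FCR\le q_B+2/(B+1)=q$.\qed

\section{Proof of Proposition~\ref{prop:agree}}\label{app:agree}

Condition on the auxiliary randomness. Constants $C$, terms $o(1)$ and the meaning of ``large $p$'' depend only on $\eta$ and $\kappa$. Put
\[
d=s_*p^{\eta/6},\qquad \tau=p^{-\eta/3},\qquad L=\kappa\sqrt{80\log p}.
\]

\subsection{Reduction to a Known Noise Level}

For $x\in\R^n$, let $\nu(x)$ be the largest norm of a projection of $x$ onto the span of at most $2s$ columns of $D$. Let $\check\theta(y)$ be a measurable minimizer of $\|y-Dv\|$ over $s$-sparse $v$. Suppose $y=D\theta+x$ with $\theta$ $s$-sparse. Comparing $\check\theta$ with $\theta$, and projecting onto the columns in their two supports, gives
\begin{equation}\label{eq:ls}
\|D(\check\theta-\theta)\|\le2\nu(x),\qquad
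\|x\|^2-\nu(x)^2\le\|y-D\check\theta\|^2\le\|x\|^2.
\end{equation}
If $x\sim\mathcal N(0,\omega I_n)$, a sum over at most $p^{2s}$ subspaces gives
\begin{equation}\label{eq:nu}
\Ex e^{\nu(x)^2/(4\omega)}\le p^{2s}2^s\le p^{3s},\qquad \Ex\nu(x)^2\le12\,\omega s\log p.
\end{equation}

Suppose that $\sigma$ is unknown, and rescale so that $\sigma_0=1$. By \eqref{eq:ls} and \eqref{eq:nu}, $\|y-D\check\theta\|^2/n$ estimates $\sigma^2$ with mean absolute error at most $Cs_*\log p/n$. A twin has the same joint law with $y$ as the truth. Thus $\Ex|\sigma^2-\sigma'^2|\le Cs_*\log p/n$.

Partition $[1,\kappa^2]$ by a grid of mesh $\rho=d/n\le p^{-5\eta/6}$ with a uniform random offset. The values $\sigma^2$ and $\sigma'^2$ fall in different cells with probability at most $Cp^{-\eta/6}\log p$. Given that both lie in a cell $\mathcal J$, the two draws are independent posterior draws under the prior $\Pi(\cdot\mid\mathcal J)$. Moreover, $\Pi(\mathcal J\mid y)^2\le\Pi(\mathcal J\mid y)$. The probability that they share a cell and that the event in the proposition occurs is therefore at most an average of that event's probabilities under the priors $\Pi(\cdot\mid\mathcal J)$.

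It suffices to prove the bound $p^{-\eta/3+o(1)}$ for priors with $\sigma^2\in[\sigma_1^2,\sigma_1^2+\rho]$, where $\sigma_1\in[1,\kappa]$. Divide $y$ by $\sigma_1$ and put $\theta=\sqrt n\beta/\sigma_1$. We can represent the model as
\begin{equation}\label{eq:reduced}
y=\mu+Z,\qquad \mu=D\theta+\zeta.
\end{equation}
Here $Z\sim\mathcal N(0,I_n)$ is independent of $(\theta,\sigma,\zeta)$. Given $(\theta,\sigma)$, $\zeta$ is centered Gaussian with covariance $\rho'I_n$ for some $\rho'\le\rho$. For known $\sigma$, \eqref{eq:reduced} holds directly with $\zeta=0$. In both cases we regard $g_j$ as a $(\kappa/\epsilon)$-Lipschitz function of $\theta_j$.

\subsection{The Posterior Covariance}

Let $A(y)=\Cov(\mu\mid y)=\Cov(Z\mid y)$. Differentiating the posterior density shows that $A$ is the Jacobian of $y\mapsto\Ex[\mu\mid y]$.

\begin{lemma}\label{lem:cov}
For large $p$, $\pr(\tr A>384d)\le p^{-9}$ and $\Ex\|A\|_F^2\le Cd^{3/2}$.
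\end{lemma}

\begin{proof}
Let $W\sim\mathcal N(0,I_n)$ be independent of everything else. Let $Q$ denote either $\|\mu-D\check\theta(y)\|^2$ or $\|\mu-D\check\theta(y+W)\|^2$. By \eqref{eq:ls}, $Q\le8\nu(x)^2+2\|\zeta\|^2$, where $x$ is conditionally Gaussian with variance at most $3$ per coordinate. By \eqref{eq:nu}, $\Ex e^{\nu(x)^2/12}\le e^d$ for large $p$. Also $\Ex e^{\|\zeta\|^2/4}\le e^d$: this is trivial for known $\sigma$, and otherwise the left side is at most $2^{n\rho/2}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Q}
\Ex e^{Q/192}\le e^d,\qquad\text{and hence}\qquad\Ex Q^2\le Cd^2.
\end{equation}
For the first choice of $Q$ we have $\tr A\le\Ex[Q\mid y]$. The inequalities of Jensen and Markov give $\pr(\tr A>384d)\le e^{-d}\le p^{-9}$.

For the second claim we split the noise, as in data fission. Put
\[
Z^\pm=Z\pm W,\qquad e=\mu-\Ex[\mu\mid y],\qquad v=\mu-D\check\theta(y+W).
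\]
The vector $Z^-\sim\mathcal N(0,2I_n)$ is independent of $(\mu,Z^+)$, and $v$ is a function of $(\mu,Z^+)$. Since $y=\mu+(Z^++Z^-)/2$, the gradient of $\|e\|^2$ in $Z^-$ is $-Ae$. Both $e=\Ex[Z\mid y]-Z$ and $A$ have moments of all orders. Gaussian integration by parts therefore gives
\[
\Ex\bigl[\|e\|^2\langle Z^-,v\rangle\bigr]=-2\Ex[v^\top Ae].
\]
Given $(y,W)$, the vector $v-e$ is fixed, and $e$ has mean zero and covariance $A$. The right side thus equals $-2\Ex\|A\|_F^2$. Conditional Jensen gives $\Ex\|e\|^4\le16\Ex\|\mu-D\check\theta(y)\|^4$. By \eqref{eq:Q},
\[
2\Ex\|A\|_F^2\le(\Ex\|e\|^4)^{1/2}(2\Ex\|v\|^2)^{1/2}\le Cd^{3/2}.\qedhere
\]
\end{proof}

\subsection{From Covariances to Exponential Moments}

Let $u_j$ be column $j$ of $U$, so that $\|u_j\|\le\kappa$. Put $\xi_j=\langle u_j,Z\rangle$ and $\gamma_{ij}(y)=u_i^\top A(y)u_j=\Cov(\xi_i,\xi_j\mid y)$. Define
\[
\mathcal Y=\Bigl\{y:\tr A(y)\le384d,\ \max_j\Ex[e^{\xi_j^2/(4\kappa^2)}\mid y]\le p^{10}\Bigr\}.
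\]
Since $\Ex e^{\xi_j^2/(4\kappa^2)}\le\sqrt2$, we have $\pr(y\notin\mathcal Y)\le3p^{-9}$. For $|x|>L$ we have $e^{2|x|/L}\le e^2p^{-20}e^{x^2/(4\kappa^2)}$. This and Jensen's inequality show that, on $\mathcal Y$,
\begin{equation}\label{eq:tails}
\Ex[\xi_j^2\mid y]\le L^2,\qquad
\Ex[e^{2|\xi_j|/L}\one\{|\xi_j|>L\}\mid y]\le e^2p^{-10},\qquad
\Ex[e^{2|\xi_j|/L}\mid y]\le2e^2.
\end{equation}
Set
\[
\Gamma_{ij}(y)=\max_{z\in[0,1]^2}\bigl|\Cov(e^{z_1\xi_i/L},e^{z_2\xi_j/L}\mid y)\bigr|.
\]

\begin{lemma}\label{lem:pairs}
For large $p$,
\[
\Ex\Bigl[\one\{y\in\mathcal Y\}\sum_{i,j=1}^p(\Gamma_{ij}-2e^2\tau)_+\Bigr]\le Cd^{3/2}/\tau.
\]
\end{lemma}

\begin{proof}
Let $\bar\gamma_{ij}=|\gamma_{ij}|\one\{|\gamma_{ij}|>\tau\}$. We first show that
\begin{equation}\label{eq:count}
\sum_{i,j}\Ex\bar\gamma_{ij}\le Cd^{3/2}/\tau.
\end{equation}
Fix $y\in\mathcal Y$ and put $H=\{j:\gamma_{jj}>\tau^2/L^2\}$. Since $\gamma_{ij}^2\le\gamma_{ii}\gamma_{jj}$, \eqref{eq:tails} implies that $\bar\gamma_{ij}=0$ outside $H\times H$. Let $K=\lceil s_*p^\eta\rceil$. For $J\subseteq H$ with $|J|\le K$, \eqref{eq:U1} gives
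\[
|J|\tau^2/L^2\le\tr(U_J^\top AU_J)\le384\kappa^2d.
\]
Thus $|J|\le Cs_*p^{5\eta/6}\log p<K$, which forces $|H|<K$. Using \eqref{eq:U1} again,
\[
\sum_{i,j}\bar\gamma_{ij}\le\tau^{-1}\|U_H^\top AU_H\|_F^2\le\kappa^4\|A\|_F^2/\tau.
\]
We also have $\Ex\gamma_{ij}^2\le3\kappa^4$. By Cauchy--Schwarz, the complement of $\mathcal Y$ contributes at most $Cp^2p^{-9/2}$ to \eqref{eq:count}. Lemma~\ref{lem:cov} now proves \eqref{eq:count}.

Next fix $i,j$, possibly equal, and $y\in\mathcal Y$. For $z\in[0,1]^2$, put $v_z=(z_1u_i+z_2u_j)/L$ and $M(z)=\Ex[e^{\langle v_z,Z\rangle}\mid y]$. Tilting the posterior at $y$ by $e^{\langle v_z,y-\mu\rangle}$ gives the posterior at $y-v_z$. With $m$ the marginal density of $y$, it follows that
\begin{equation}\label{eq:tilt}
\partial_1\partial_2\log M(z)=L^{-2}\gamma_{ij}(y-v_z),\qquad
m(y-v_z)=m(y)M(z)e^{-\|v_z\|^2/2}.
\end{equation}
By \eqref{eq:tails}, both $M(z_1,z_2)$ and $M(z_1,0)M(0,z_2)$ are at most $2e^2$. Their difference is the covariance in the definition of $\Gamma_{ij}$. By \eqref{eq:tilt}, the difference of their logarithms is the integral of $L^{-2}\gamma_{ij}(y-v_{z'})$ over $z'\in[0,z_1]\times[0,z_2]$. Therefore
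\[
\Gamma_{ij}(y)\le2e^2\Bigl\{\tau+\int_{[0,1]^2}\bar\gamma_{ij}(y-v_z)\,dz\Bigr\}.
\]
Jensen's inequality and \eqref{eq:tails} give $M(z)\ge e^{-2}$, and $\|v_z\|\le1$. So \eqref{eq:tilt} gives $m(y)\le e^3m(y-v_z)$ on $\mathcal Y$. For each $z$, a change of variables yields
\[
\int_{\mathcal Y}\bar\gamma_{ij}(y-v_z)m(y)\,dy\le e^3\Ex\bar\gamma_{ij}.
\]
Integrate over $z$, sum over $i,j$, and apply \eqref{eq:count}.
\end{proof}

\subsection{From Exponential Moments to Coverage}

\begin{lemma}\label{lem:approx}
There is an absolute constant $C_J$ with the following property. Let $f:\R\to[0,1]$ be $\Lambda$-Lipschitz, and let $k\ge C_J\Lambda L$ be a positive integer. Then some $\psi(x)=\sum_{l=0}^kc_le^{lx/(kL)}$ satisfies
\[
\sup_{|x|\le L}|\psi(x)-f(x)|\le C_J\Lambda L/k,\qquad\sum_l|c_l|\le6(9k)^k.
\]
\end{lemma}

\begin{proof}
The variable $u=\{e^{x/(kL)}-\cosh(1/k)\}/\sinh(1/k)$ maps $[-L,L]$ onto $[-1,1]$, with $dx/du\le4L$. Jackson's theorem states that a $\Lambda'$-Lipschitz function on $[-1,1]$ is within an absolute constant times $\Lambda'/k$ of a polynomial of degree $k$. Apply it to $f$ as a function of $u$.

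The resulting polynomial is bounded by $2$ on $[-1,1]$, so its Chebyshev coefficients are at most $4$ in absolute value. The absolute coefficients of the $l$th Chebyshev polynomial sum to at most $3^l$. Those of our polynomial therefore sum to at most $6\cdot3^k$. Substituting for $u$ multiplies this bound by at most $[\{1+\cosh(1/k)\}/\sinh(1/k)]^k\le(3k)^k$.
\end{proof}

We can now finish the proof. Put $\chi_j=\check\theta_j+\langle u_j,y-D\check\theta\rangle$, which is a function of $y$. Then $\theta_j=\chi_j-\xi_j+r_j$, where
\[
r_j=(\theta-\check\theta)_j-\langle u_j,D(\theta-\check\theta)\rangle-\langle u_j,\zeta\rangle.
\]
When $|\hS|\ge N$, \eqref{eq:U2} gives
\[
\frac1{|\hS|}\sum_{j\in\hS}|r_j|\le\bar r:=\frac{\|D(\theta-\check\theta)\|}{\sqrt{sp^\eta}}+\max_j|\langle u_j,\zeta\rangle|.
\]
By \eqref{eq:ls}, \eqref{eq:nu} and the Gaussian maximal inequality, $\Ex\bar r\le p^{-5\eta/12+o(1)}$.

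Fix $y\in\mathcal Y$ with $|\hS|\ge N$. Apply Lemma~\ref{lem:approx} to $x\mapsto g_j(\chi_j-x)$, with $k=\lceil8C_J\kappa L/\epsilon^2\rceil$. This gives functions $\psi_j$ with error at most $\epsilon/8$ on $[-L,L]$. Since $k=O((\log p)^{9/10})$, the coefficient bound is $\bar c=6(9k)^k=p^{o(1)}$.

Let $G^\circ=|\hS|^{-1}\sum_{j\in\hS}\psi_j(\xi_j)$. As $|\psi_j(x)|\le\bar ce^{|x|/L}$ for all $x$, we have $|G-G^\circ|\le\epsilon/8+Y$, where
\[
Y=\frac{\kappa\bar r}{\epsilon}+\frac{2\bar c}{|\hS|}\sum_{j\in\hS}e^{|\xi_j|/L}\one\{|\xi_j|>L\}.
\]
By \eqref{eq:tails} and bilinearity of covariance,
\begin{align*}
\Ex[Y\mid y]&\le\kappa\Ex[\bar r\mid y]/\epsilon+2e^2\bar cp^{-10},\\
\Var(G^\circ\mid y)&\le\bar c^2\Bigl\{2e^2\tau+N^{-2}\sum_{i,j=1}^p(\Gamma_{ij}-2e^2\tau)_+\Bigr\}.
\end{align*}
The right sides do not involve $\hS$ or the $g_j$. This is why the selection rule can be arbitrary.

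If $Y<\epsilon/16$ and $|G^\circ-\Ex[G^\circ\mid y]|<\epsilon/16$, then $G$ is strictly within $\epsilon/4$ of $\Ex[G^\circ\mid y]$. Apply this to both posterior draws. The inequalities of Markov and Chebyshev give
\[
\pr\{|G(\beta)-G(\beta')|\ge\epsilon/2\mid y\}\le\frac{32\Ex[Y\mid y]}{\epsilon}+\frac{512\Var(G^\circ\mid y)}{\epsilon^2}.
\]
Insert the two preceding bounds, integrate over $\mathcal Y$, and use Lemma~\ref{lem:pairs}. The probability in the proposition is at most
\[
3p^{-9}+p^{o(1)}\Bigl\{p^{-5\eta/12}+\tau+\frac{d^{3/2}}{\tau N^2}\Bigr\}\le p^{-\eta/3+o(1)},
\]
because $d^{3/2}/(\tau N^2)\le p^{\eta/4+\eta/3-2\eta}$. Adding the term $Cp^{-\eta/6}\log p$ from the reduction gives at most $p^{-\eta/7}$ for large $p$.\qed

\section{Proofs of the Efficiency Results}

\subsection{Proof of Theorem~\ref{thm:oracle}}

By \eqref{eq:balanced}, $\pr(\mathcal A_{\rm short})\le2/(B+1)$ and $\pr(\mathcal A_{\rm long})\le2h$. It suffices to show that $h\le2(B+1)p^{-\eta/7}$. Write $a=q_B$. If $a<\epsilon$, then $\mathcal A_{\rm long}$ is empty and $h=1/p$. Assume $a\ge\epsilon$.

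Fix any prior $\Pi$ and draw the truth from it. Condition on $y$ and the auxiliary randomness, with $|\hS|\ge N$. Define
\[
G_t(\beta)=\frac1{|\hS|}\sum_{j\in\hS}\min\Bigl\{1,\frac{(\operatorname{dist}(\beta_j,\hat I_j)-t)_+}{w}\Bigr\}.
\]
This is continuous and nonincreasing in $t$, and
\begin{equation}\label{eq:sandwich}
\FCP(\beta,t+w)\le G_t(\beta)\le\FCP(\beta,t).
\end{equation}
Let $t_*$ be the smallest posterior median of $\min\{t\ge0:G_t(\beta)\le a-\epsilon/2\}$, and put $G=G_{t_*}$. The set $\{G\le a-\epsilon/2\}$ has posterior probability at least $1/2$. If $t_*>0$, then by continuity so does $\{G\ge a-\epsilon/2\}$.

Let $\varpi$ be the posterior probability that two independent draws have values of $G$ at least $\epsilon/2$ apart. The preceding facts give
\[
\Pi(G>a\mid y)\le2\varpi,\qquad\text{and}\qquad
\Pi(G\le a-\epsilon\mid y)\le2\varpi\ \text{ if }t_*>0.
\]
By \eqref{eq:sandwich}, $G(\beta)\le a$ implies $T_a(\beta)\le t_*+w$. Likewise, $G(\beta)>a-\epsilon$ implies $T_{a-\epsilon}(\beta)\ge t_*$, and this last inequality is automatic if $t_*=0$.

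Apply the first implication to each twin and the second to the truth. Except with conditional probability $2(B+1)\varpi$,
\[
\hat T\le t_*+w\le T_{a-\epsilon}(\beta^*)+w.
\]
Proposition~\ref{prop:agree} gives $\Ex[\varpi\one\{|\hS|\ge N\}]\le p^{-\eta/7}$ for every $\Pi$. This proves the bound on $h$.\qed

\subsection{Proof of Proposition~\ref{prop:design}}

For (i), take $U=D(D^\top D)^{-1}$. Then $U^\top D=I_p$, and the operator norm of $U$ is at most $\kappa$.

For (ii), take $U=D\Sigma^{-1}$ and write $\hat\Sigma=D^\top D$. We use the following form of the singular value bounds for Gaussian matrices \citep[Theorem II.13]{DS}. If $V$ is a fixed subspace of dimension at most $l$ and $l+t\le n$, then with probability at least $1-2e^{-t}$,
\[
|x^\top(\hat\Sigma-\Sigma)x'|\le C\sqrt{(l+t)/n}\,\|\Sigma^{1/2}x\|\,\|\Sigma^{1/2}x'\|
\qquad\text{for all }x,x'\in V.
\]
First apply this to the spans of $K=\min(p,\lceil s_*p^\eta\rceil)$ columns of $\Sigma^{-1}$, with $t=2K\log p$. Since $K\log p=o(n)$, we get $\|Uv\|^2\le2v^\top\Sigma^{-1}v\le\kappa^2\|v\|^2$ for all $K$-sparse $v$. This is \eqref{eq:U1}.

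Next apply it to the spans of $s$ columns of $\Sigma^{-1}$ and $\min(p,2s)$ coordinate vectors, with $t=4s\log p$. Note that $x^\top(U^\top Dv-v)=(\Sigma^{-1}x)^\top(\hat\Sigma-\Sigma)v$. For $|J|\le s$ and $2s$-sparse $v$, we obtain $\|\Sigma^{1/2}v\|\le2\|Dv\|$ and
\[
\|(U^\top Dv-v)_J\|^2\le C(s\log p/n)\|Dv\|^2.
\]
The two union bounds together fail with probability at most $4/p$.

An average over a set of size at least $N$ is at most the largest average over its subsets of size $N_0=\min(N,s)$. The hypotheses give $s^2/(nN_0)\le p^{-2\eta}$, so \eqref{eq:U2} follows for large $p$.\qed

\subsection{Proof of Corollary~\ref{cor}}

Theorem~\ref{thm:valid} gives FCR control. Assumption~\ref{ass} holds with $U=D$ and $N=O(p^{19/40})=o(s)$. The LASSO selects $o_\pr(s)$ nulls. Apart from $o_\pr(s)$ exceptions, it selects all signals if $c=4$, and exactly those with positive standardized error $Z_j$ if $c=1$. Hence $\pr(|\hS|\ge N)\to1$.

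The variable $|Z_j|$ has the same law with and without conditioning on $Z_j>0$. In both cases, therefore, $\FCP(\beta^*,t\sigma/\sqrt n)\to2\bar\Phi(t)$ in probability for each $t>0$. It follows that $\sqrt n\,T_a(\beta^*)/\sigma\to z_{1-q/2}$ in probability whenever $a\to q$. Theorem~\ref{thm:oracle} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}

We use Shannon's random codebook at the rate where decoding begins to fail, mixed with a diffuse component. Mixtures of atoms and a diffuse component also appear in \citet{Diff}. The pipeline will search many blocks for one whose posterior is split between the two.

Work in units of $\sigma/\sqrt n$, so that the sufficient statistic is $x=\theta+Z\in\R^p$. Put $m=\lfloor(s/\log s)^{2/3}\rfloor$ and $q'=(1+q)/2$. Let $C_1=1+\Ex e^{2+2|Z_1|}$. Choose $\alpha,t_0>0$ so small that $2C_1t_0<1$ and
\begin{equation}\label{eq:alpha}
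\frac{1-\alpha}{1+4\alpha}(1-2C_1t_0)\ge q'.
\end{equation}

\paragraph{One block.}
Let $f$ be the convolution of the uniform density on $[-1,1]$ with the standard normal density $\phi$. For $c\in[-1,1]^m$ and $x\in\R^m$, put
\[
\imath(c,x)=\sum_{j=1}^m\log\frac{\phi(x_j-c_j)}{f(x_j)}.
\]
If $c$ is uniform on the cube and $x=c+Z$, the summands are independent and identically distributed. Their mean is a positive mutual information. Their variance is finite, since each is at most $2|x_j|+1/2$ in absolute value. By Chebyshev's inequality and the pigeonhole principle, for large $m$ there is $u\ge0$ with
\[
\pr\{u\le\imath(c,x)\le u+1\}\ge c_1/\sqrt m,
\]
where $c_1>0$ is absolute. Let $K=\lceil e^u\rceil$.

Given codewords $c^{(1)},\dots,c^{(K)}$ in the cube, define a prior for one block. With probability $1-\alpha$ it is uniform on the cube, and with probability $\alpha$ it is uniform on the codewords. Put $W_k=e^{\imath(c^{(k)},x)}/K$. The posterior weights of the diffuse component and of codeword $k$ are proportional to $1-\alpha$ and $\alpha W_k$. Call $x$ \emph{ambiguous} if
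\[
\max_kW_k\ge\tfrac12,\qquad\sum_kW_k\le5,\qquad\frac1m\sum_{j=1}^me^{2|x_j|}\le C_1.
\]

Draw the codewords independently and uniformly, and generate $x$ from $c^{(1)}$. With probability at least $c_1/\sqrt m$, we have $1/2\le W_1\le e$. Given $(c^{(1)},x)$, the sum of the other $W_k$ has mean at most $1$, so it is at most $2$ with probability at least $1/2$. The third condition fails with probability $O(1/m)$, by Chebyshev's inequality and $|x_j|\le1+|Z_j|$. By symmetry of the codewords and averaging, some fixed codebook makes $x$ ambiguous with probability at least $\alpha c_1/(4\sqrt m)$ under the block prior. Fix this codebook.

For ambiguous $x$, let $\hat c$ be a codeword of largest weight. Then $\theta=\hat c$ has posterior probability at least $\alpha/10$. The diffuse component has posterior probability at least $(1-\alpha)/(1+4\alpha)$. Within that component, $\theta_j$ has posterior density at most $e^{2|x_j|+1/2}/2$. The expected fraction of coordinates with $|\theta_j-\hat c_j|\le t_0$ is therefore at most $2C_1t_0$. By \eqref{eq:alpha}, the posterior expected fraction with $|\theta_j-\hat c_j|>t_0$ is at least $q'$.

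\paragraph{Many blocks.}
Take $\lfloor s/m\rfloor$ disjoint blocks with independent copies of this prior, and set all other coordinates to zero. The pipeline selects the first ambiguous block and uses the initial intervals $\{\hat c_j\}$. If no block is ambiguous, it selects the first block and uses $\{0\}$. Since $\lfloor s/m\rfloor/\sqrt m\to\infty$, the event $\mathcal B$ that some block is ambiguous has probability tending to one.

Let $\hat T$ have FCR at most $q$ at every parameter, and average over the prior. Given the data, $\hat T$ is independent of $\theta$. Hence $q\ge q'\pr(\mathcal B,\hat T<t_0)$. On $\mathcal B$, the posterior probability that $T_0(\theta)=0$ is at least $\alpha/10$. Therefore
\[
\pr\{\hat T\ge T_0(\theta)+t_0\}\ge\frac\alpha{10}\pr(\mathcal B,\hat T\ge t_0)
\ge\frac\alpha{10}\Bigl(1-\frac q{q'}-o(1)\Bigr).
\]
The supremum over parameters is at least this average. The theorem follows with $c_0=\alpha(1-q/q')/20$.\qed

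\begin{thebibliography}{99}\small
\bibitem[Angelopoulos et~al.(2024)]{CRC} Angelopoulos, A.~N., Bates, S., Fisch, A., Lei, L. and Schuster, T. (2024). Conformal risk control. \emph{ICLR}.
\bibitem[Armstrong et~al.(2022)]{AKP} Armstrong, T.~B., Koles\'ar, M. and Plagborg-M{\o}ller, M. (2022). Robust empirical Bayes confidence intervals. \emph{Econometrica} 90.
\bibitem[arXiv:2612.37978(2026)]{Diff} \emph{Distribution-free regularity bounds for diffusion models} (2026). arXiv:2612.37978.
\bibitem[Barbier(2019)]{Barbier} Barbier, J. (2019). Overlap matrix concentration in optimal Bayesian inference. arXiv:1904.02808.
\bibitem[Benjamini and Yekutieli(2005)]{BY} Benjamini, Y. and Yekutieli, D. (2005). False discovery rate-adjusted multiple confidence intervals for selected parameters. \emph{JASA} 100.
\bibitem[Berk et~al.(2013)]{Berk} Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. \emph{Ann. Statist.} 41.
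\bibitem[Davidson and Szarek(2001)]{DS} Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I.
\bibitem[Eldan(2020)]{Eldan} Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176.
\bibitem[Fan(1972)]{Fan} Fan, K. (1972). A minimax inequality and applications. In \emph{Inequalities III}. Academic Press.
\bibitem[Guo et~al.(2011)]{Guo} Guo, D., Wu, Y., Shamai, S. and Verd\'u, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory} 57.
\bibitem[Javanmard and Montanari(2014)]{JM} Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{JMLR} 15.
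\bibitem[Lee et~al.(2016)]{Lee} Lee, J.~D., Sun, D.~L., Sun, Y. and Taylor, J.~E. (2016). Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.} 44.
\bibitem[Leeb and P\"otscher(2006)]{LP} Leeb, H. and P\"otscher, B.~M. (2006). Can one estimate the conditional distribution of post-model-selection estimators? \emph{Ann. Statist.} 34.
\bibitem[Leiner et~al.(2025)]{Leiner} Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. \emph{JASA} 120.
\bibitem[M\"uller and Norets(2016)]{MN} M\"uller, U.~K. and Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. \emph{JASA} 111, 1233--1241.
\bibitem[Reeves and Pfister(2019)]{RP} Reeves, G. and Pfister, H. (2019). Understanding phase transitions via mutual information and MMSE. arXiv:1907.02095.
\bibitem[Shi and Barber(2026)]{SB} Shi, K. and Barber, R.~F. (2026). Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403.
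\bibitem[van de Geer et~al.(2014)]{vdG} van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42.
\bibitem[Wang et~al.(2026)]{Twin} Wang, C., Li, Z. and Li, J.~J. (2026). TwinPoSI: statistical twins for powerful post-selection inference on population-based regression coefficients. arXiv:2610.39274.
\bibitem[Weinstein et~al.(2013)]{WFB} Weinstein, A., Fithian, W. and Benjamini, Y. (2013). Selection adjusted confidence intervals with more power to determine the sign. \emph{JASA} 108.
\bibitem[Woody et~al.(2022)]{Woody} Woody, S., Padilla, O.~H.~M. and Scott, J.~G. (2022). Optimal post-selection inference for sparse signals: a nonparametric empirical Bayes approach. \emph{Biometrika} 109.
\bibitem[Xu et~al.(2024)]{Xu} Xu, Z., Wang, R. and Ramdas, A. (2024). Post-selection inference for e-value based confidence intervals. \emph{Electron. J. Statist.} 18.
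\bibitem[Yekutieli(2012)]{Yekutieli} Yekutieli, D. (2012). Adjusted Bayesian inference for selected parameters. \emph{JRSS B} 74.
\bibitem[Zrnic and Fithian(2024)]{ZF} Zrnic, T. and Fithian, W. (2024). Locally simultaneous inference. \emph{Ann. Statist.} 52.
\end{thebibliography}

\end{document}
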